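# The thermal brachistochrone from a rule of signs

Claude

*Autonomous unpublished manuscript*

## Abstract

An overdamped Brownian particle in a fixed harmonic trap can be driven between two equilibrium states by varying the bath temperature within given bounds. Patrón, Prados and Plata found that the fastest protocol alternates between the bounds, with one stage for each distinct stiffness. They also found that its duration jumps when an isotropic trap is made slightly anisotropic. We give a short, self-contained proof of both statements, in every dimension and for finite or infinite heating power. We assume that the initial temperature is within the bounds, and that the target is a different temperature strictly between them. The proof uses no control theory. Its main tool is Descartes' rule of signs, applied to the Laplace transform of the temperature history.

## 1 Introduction

Relaxation to equilibrium takes an infinite time, but a suitably driven system can reach its new equilibrium state in a finite one. Such shortcuts are now a standard subject in statistical mechanics [1]. For colloidal particles, even the bath temperature can serve as the control, since a random force raises its effective value [2].

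Patrón, Prados and Plata [3] studied the fastest thermal shortcut, or *thermal brachistochrone*, of a $d$-dimensional overdamped oscillator. They single out two key results. First, the brachistochrone is bang-bang, with as many stages as there are distinct stiffnesses, and it begins by heating or cooling according to the direction of the process. Second, each added dimension lengthens the connection, even in the limit where all the stiffnesses become equal. They derive the protocol from Pontryagin's principle for $d=2$, take the general number of stages from Ref. [4], and exhibit the jump by solving the resulting equations in low dimensions.

The shortest general argument we know of in the literature goes through linear time-optimal control [5–7]. Controllability supplies some connecting protocol, and weak compactness a fastest one. The maximum principle then supplies an adjoint function, whose zeros are counted to give Feldbaum's bound of *at most* $d$ stages. The exact number of stages, their order and the degenerate limit each need a further argument. Infinite heating power needs a theory of impulsive controls, developed by Lohéac, Trélat and Zuazua [8].

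The goal of this work is to prove both results with the counting of zeros as the only ingredient beyond basic analysis. We regard the final error as a function of the stiffness, and we count the equilibrium that precedes the protocol as one more stage. A single rule of signs then gives the number and order of the stages, optimality, uniqueness and the cost of a dimension. It also prevents stages from disappearing in a limit. Together with the implicit function theorem, this gives existence, the degenerate limit and the limit of infinite heating power.

The tools are classical. The rule of signs for Laplace transforms goes back to Descartes and Laguerre [9]. Comparison by sign changes is the standard method for the Markov moment problem [10, 11]. Placing zeros of the transformed input at the poles of a system is familiar in vibration control [12], and continuation is used to construct generalised Gaussian quadratures [13, 14]. Our contribution is to combine them into a direct proof.

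The model and the theorem are presented in section 2. Sections 3 and 4 give the proof for finite and infinite heating power, respectively, and section 5 discusses it. The few lines that prove the rule of signs are in the appendix.

## 2 The model

Consider an overdamped particle in the potential $\sum_i k_ix_i^2/2$, with constant $k_i>0$, initially at equilibrium at temperature $T_0$. Its distribution remains a product of centred Gaussians. In dimensionless variables, their variances obey

$$
\dot z_i=-2k_iz_i+2T(t),\qquad z_i(0)=T_0/k_i. \tag{1}
$$

We want $z_i(t_f)=T_f/k_i$ for all $i$, with $t_f$ as small as possible. Throughout, $T_0$ is finite and

$$
0\le T_{\min}<T_f<T_{\max}\le\infty,\qquad T_{\min}\le T_0\le T_{\max},\qquad T_0\ne T_f. \tag{2}
$$

A *protocol* of duration $t_f$ is a measurable function $T:[0,t_f]\to[T_{\min},T_{\max}]$. We identify a function with the measure of which it is the density. When $T_{\max}=\infty$, a protocol is any finite measure on $[0,t_f]$ that is at least $T_{\min}\,dt$. An atom of mass $\alpha/2$ is called a *kick* of strength $\alpha$. It produces the instantaneous heating $z_i\mapsto z_i+\alpha$ of Ref. [3].

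A protocol is *bang-bang* if it consists of alternating cooling and heating *bangs*. A cooling bang is an interval of positive length at $T_{\min}$. A heating bang is an interval of positive length at $T_{\max}$ or, if $T_{\max}=\infty$, a kick of positive strength.

We measure time backwards from the end of the protocol and define its *history* by

$$
u(s)=\begin{cases}T(t_f-s)-T_f,&0\le s\le t_f,\\ T_0-T_f,&s>t_f.\end{cases} \tag{3}
$$

The part $s>t_f$ is the *tail*. Integrating Eq. (1) for a mode of stiffness $k$ gives

$$
k\,z(t_f)-T_f=2k\,\hat u(k),\qquad \hat u(k)\equiv\int_{[0,\infty)}e^{-2ks}\,u(ds). \tag{4}
$$

The target is therefore reached exactly when $\hat u$ vanishes at every stiffness of the trap.

We say that a protocol *connects* the list $K=(k_1,\dots,k_d)$ if each entry is a zero of $\hat u$, with multiplicity at least the number of times it is listed. An actual trap corresponds to the list of its *distinct* stiffnesses. Lists with repetitions will turn out to describe almost degenerate traps. For bang-bang protocols, $T_f+2k\hat u(k)$ is the function called $\varphi$ or $\widetilde\varphi$ in Ref. [3], so these conditions are the equations solved there.

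**Theorem.** *Assume (2), and let $K\in(0,\infty)^d$, with repetitions allowed.*

**(a)** *Exactly one bang-bang protocol with at most $d$ bangs connects $K$. It has exactly $d$ bangs. It begins with heating if $T_f>T_0$, and with cooling if $T_f<T_0$.*

**(b)** *Its duration $t^*(K)$ is strictly smaller than that of every other protocol connecting $K$.*

**(c)** *For every $k>0$, whether or not it already occurs in $K$,*
$$t^*(k_1,\dots,k_d,k)>t^*(k_1,\dots,k_d).$$

**(d)** *The durations of its bangs and the strengths of its kicks depend continuously on $(K,T_0)$, also where entries of $K$ coincide.*

**(e)** *As $T_{\max}\to\infty$ with the other data fixed, the durations of its cooling bangs tend to those for $T_{\max}=\infty$. For each heating bang, of duration $\tau$, the product $2T_{\max}\tau$ tends to the strength of the corresponding kick.*

Parts (a), (b) and (e) contain the first key result of Ref. [3], and parts (c) and (d) contain the second. Indeed, write $t_d=t^*(1,\dots,1)$, with $d$ entries. An exactly isotropic trap of unit stiffness needs the time $t_1$ in any dimension. If instead $d$ distinct stiffnesses tend to $1$, the minimum time tends to $t_d$ by (d), while (c) gives

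$$
t_1<t_2<t_3<\cdots. \tag{5}
$$

In the same way, a jump occurs whenever only some of the stiffnesses merge.

## 3 Fastest protocols for finite heating power

We say that a signed measure *has at most $d$ blocks* if $[0,\infty)$ can be partitioned into at most $d$ intervals, on each of which the measure is nonnegative or nonpositive. A single point counts as an interval.

**Lemma (rule of signs).** *Let $f$ be a locally finite signed measure on $[0,\infty)$ whose transform $\hat f(k)$ converges absolutely for all $k>0$. If $f$ has at most $d$ blocks and $\hat f$ has at least $d$ positive zeros, counted with multiplicity, then $f=0$.*

The proof is in the appendix. In the rest of this section $T_{\max}<\infty$.

### 3.1 Number and order of the bangs

Suppose that a bang-bang protocol with $n\le d$ bangs connects $K$. Its history is positive on heating bangs, negative on cooling bangs, and a nonzero constant on the tail. By the lemma, $d$ blocks cannot suffice for it. Hence $n=d$, and the initial bang, which is adjacent to the tail, has the sign opposite to $T_0-T_f$. These are the number and order stated in (a).

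### 3.2 Optimality and uniqueness

Let $u$ be the history of this protocol and $t_f$ its duration. Let $v$ be the history of any protocol connecting $K$ in a time $t_f'\le t_f$. All values of $v$, including that of its tail, lie between $T_{\min}-T_f$ and $T_{\max}-T_f$. Therefore

$$
u-v\ \begin{cases}\ge0&\text{on the heating bangs of }u,\\ \le0&\text{on the cooling bangs of }u,\\ =0&\text{for }s>t_f.\end{cases} \tag{6}
$$

The region $s>t_f$ can be joined to the adjacent bang, so $u-v$ has at most $d$ blocks. Its transform has $d$ zeros, and the lemma gives $v=u$. Since the initial bang of $u$ differs from the tail, $t_f'=t_f$ as well.

This proves (b), once the protocol is known to exist. It also proves the uniqueness in (a): given two candidates, take as $u$ one whose duration is not the smaller.

### 3.3 Existence and continuity

Put $u_{d+1}=T_0-T_f$. Choose $u_1,\dots,u_d$ from the two values $T_{\min}-T_f$ and $T_{\max}-T_f$ so that $u_1,\dots,u_{d+1}$ alternate in sign. For switching times $0=s_0<s_1<\dots<s_d<s_{d+1}=\infty$, let $u=u_j$ on $(s_{j-1},s_j)$. This is the history of a protocol with $d$ bangs and duration $s_d$, and

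$$
2k\,\hat u(k)=u_1+\sum_{j=1}^d(u_{j+1}-u_j)\,e^{-2ks_j}. \tag{7}
$$

Call $K$ *solvable* if some choice of switching times connects it, and let $C=\{0<k_1<\dots<k_d\}$.

**(i) Some list in $C$ is solvable.** Take $s_j=M^{2j}$. As $M\to\infty$, the value of (7) at $k=M^{1-2m}$ tends to $u_m$, for $m=1,\dots,d+1$. These limits alternate in sign, so $\hat u$ has $d$ distinct positive zeros when $M$ is large.

**(ii) The solvable lists are open in $C$.** The equations $\hat u(k_i)=0$ have the Jacobian

$$
\frac{\partial\hat u(k_i)}{\partial s_j}=(u_j-u_{j+1})\,e^{-2k_is_j}.
$$

A null vector $\xi$ gives a measure $\sum_j\xi_j(u_j-u_{j+1})\delta_{s_j}$ with at most $d$ blocks, whose transform vanishes at $k_1,\dots,k_d$. By the lemma $\xi=0$, so the implicit function theorem applies.

**(iii) A limit $K\in(0,\infty)^d$ of solvable lists is solvable.** Pass to a subsequence along which each $s_j$ converges in $[0,\infty]$. The histories converge boundedly and almost everywhere to a step function $u$. This function is nonzero, because every $u_j$ is. By dominated convergence, the transforms converge with all their derivatives, locally uniformly in $k>0$.

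Hence $\hat u$ vanishes on $K$. It does so with the required multiplicities: where $r$ zeros merge, Rolle's theorem places a zero of each of the first $r-1$ derivatives between the outermost ones. If any of the $d+1$ steps had collapsed or escaped to infinity, $u$ would have at most $d$ blocks, contrary to the lemma. So the limits satisfy $0<s_1<\dots<s_d<\infty$, and $K$ is solvable.

Since $C$ is connected, (i)–(iii) show that every list in $C$ is solvable. Up to reordering, every list is a limit of lists in $C$, so (iii) covers the rest. This completes (a) and (b).

Argument (iii) is unchanged if $T_0$ also varies along the sequence and converges to a value allowed by (2). By uniqueness, all convergent subsequences of the switching times have the same limit. This proves (d).

### 3.4 Adding a dimension

The fastest protocol for $(k_1,\dots,k_d,k)$ also connects $(k_1,\dots,k_d)$. It has $d+1$ bangs, so it is not the fastest protocol for the shorter list. By (b), it takes strictly longer. This proves (c).

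## 4 Fastest protocols for infinite heating power

### 4.1 Kicks as blocks

For $T_{\max}=\infty$, count each kick as a block consisting of one point, and exclude that point from the neighbouring cooling bangs. The arguments of sections 3.1, 3.2 and 3.4 then apply with one change: the first line of Eq. (6) is no longer needed, since any measure has a single sign on a single point. It remains to prove existence, (d) and (e).

### 4.2 Passing to the limit

Keep $T_{\min}$ and $T_f$ fixed. Consider a sequence of problems whose list, initial temperature and upper bound tend to $(K,T_0,\infty)$. The upper bounds may be finite or infinite. Suppose that each problem has a connecting protocol with $d$ bangs, which is then its fastest one.

The durations of these protocols are bounded. To see this, fix a finite upper bound larger than $T_0$ and $T_f$. The fastest protocols under that bound are eventually admissible, and their durations converge by section 3.3.

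The heating is bounded too. Write each history as

$$
u=(T_{\min}-T_f)+\mu+(T_0-T_{\min})\,\mathbf 1_{s>t_f},
$$

where $\mu\ge0$ is carried by the heating bangs. The condition $\hat u(k_1)=0$ gives

$$
\mu([0,t_f])\le e^{2k_1t_f}\,\frac{T_f-T_{\min}}{2k_1}. \tag{8}
$$

Along a subsequence, therefore, the endpoints of the bangs and their $\mu$-masses converge. A heating bang of duration $\tau>0$ has mass $(T_{\max}-T_{\min})\tau$, so it shrinks to a point. After empty bangs are discarded and their neighbours merged, the limit is a bang-bang protocol for $T_{\max}=\infty$ with at most $d$ bangs.

The transforms converge locally uniformly with all their derivatives. As in (iii), the limit therefore connects $K$. By section 3.1 it has exactly $d$ bangs, so none was discarded. By section 3.2 it is unique, so the whole sequence converges.

Taking finite upper bounds, with $K$ and $T_0$ fixed, proves existence and (e). Taking infinite upper bounds then proves (d). The proof of the theorem is complete. ∎

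### 4.3 Strong heating in any dimension

Part (a) also allows one to identify a brachistochrone by exhibiting it. This gives the size of the jumps (5) for strong heating.

**Corollary.** *Let $T_{\min}=0$, $T_{\max}=\infty$ and $d=2m+a$, with $m\ge1$ and $a\in\{0,1\}$. As $T_f/T_0\to\infty$, the time $t_d$ tends to half the largest zero of the Laguerre polynomial $L_m^{(a)}$.*

*Proof.* We use the Gauss ($a=0$) and Gauss–Radau ($a=1$) rules for the Laguerre weight [15]. Take as nodes $x_j$ the $m$ distinct positive zeros of $L_m^{(a)}$, together with $0$ if $a=1$. There are weights $w_j>0$ such that

$$
\sum_jw_j\,q(x_j)=\int_0^\infty q(x)\,e^{-x}\,dx
$$

for all polynomials $q$ of degree less than $d$.

Dividing all temperatures by $T_f$ and using (d), it suffices to treat $T_f=1$, $T_0=0$. Then $u=\mu-1$, and connecting $(1,\dots,1)$ means

$$
\int s^re^{-2s}\,\mu(ds)=\int_0^\infty s^re^{-2s}\,ds,\qquad r=0,\dots,d-1.
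$$

Kicks of strength $w_je^{x_j}$ at $s=x_j/2$ satisfy these equations. With the cooling intervals, they form a protocol of $d$ bangs and duration $\max_jx_j/2$. By (a) and (b), it is the fastest one. ∎

For $d=2,\dots,6$, the limits are $1/2$, $1$, $(2+\sqrt2)/2$, $(3+\sqrt3)/2$ and $3.14497\ldots$. These are the values computed case by case in Table 1 of Ref. [3].

## 5 Discussion

Both key results of Ref. [3] have the same cause. To bring $d$ distinct modes to equilibrium together, the temperature history, including the initial equilibrium, must cross the target value at least $d$ times. A bang-bang protocol that does so with exactly $d$ crossings cannot be beaten, because its difference from a faster protocol would change sign too few times. Since zeros are counted with multiplicity, the count persists as the stiffnesses approach one another. It drops only when they are exactly equal, which explains the jump.

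The general theory [5–8] covers arbitrary endpoints and much broader classes of systems. The present proof is shorter because it uses two features of this problem: the relaxation rates are real, and both endpoints are equilibria, which makes the tail in Eq. (3) a single block. We have not revisited the information-geometric analysis of Ref. [3], or its observations on how the minimum time varies with $T_f$ and with the anisotropy away from degeneracy. For underdamped particles the relaxation rates may be complex, and a rule for real zeros would no longer suffice.

## Appendix: Proof of the rule of signs

This is the classical argument [9], written for measures. We use induction on $d$. For $d=1$, a nonzero measure of one sign has a transform that never vanishes.

Let $d>1$. If fewer than $d$ blocks suffice, the induction hypothesis applies. Otherwise the first two blocks carry opposite signs. Let $\sigma$ be their common endpoint, and put $g=(\sigma-s)f$. The factor $\sigma-s$ is nonnegative on the first block and nonpositive on all the others. The first two blocks thus merge, and $g$ has at most $d-1$ blocks. Its transform converges absolutely for $k>0$, and

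$$
\frac{d}{dk}\Big[e^{2k\sigma}\hat f(k)\Big]=2e^{2k\sigma}\,\hat g(k).
$$

By Rolle's theorem, $\hat g$ has at least $d-1$ positive zeros, counted with multiplicity. Hence $g=0$ by induction, so $f=c\,\delta_\sigma$ for some constant $c$. Since $\hat f(k)=c\,e^{-2k\sigma}$ has a zero, $c=0$. ∎
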